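# Sharp Fixed-Environment Regret of Bayesian Offline Reinforcement Learning under Posterior Contraction: One Agent versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian offline multi-agent reinforcement learning controls regret through the multi-agent posterior information loss (MPIL). If the expected MPIL after $N$ transitions is $O(1/N)$ and coverage is bounded, the Bayes-optimal policy has expected regret $O(N^{-1/2})$. However, minimax lower bounds change the environment with $N$, so they do not show whether any one environment is learned this slowly. We determine how far the rate can be improved in a fixed discounted environment with finitely many actions, a possibly infinite state space, and states recorded in the data. With two agents and continuous observations it cannot be improved: one instance matches the bound at every $N$, including its dependence on the horizon and on sufficiently large coverage and contraction constants. With finite observation alphabets and deterministic Bayes-optimal policies, the rate always improves by a power of $\log\log N$. With one agent and coverage of all policies, it always improves by a power of $\log N$. Both improvements hold outside a set of sample sizes of logarithmic density zero, and examples show that both exponents are sharp. For one agent, a series test characterizes the regular regret lower bounds that can hold at every sample size. The test changes form when the discount factor times the number of actions equals one.

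## 1 Introduction

Model-based offline reinforcement learning fits a world model to logged transitions and then plans inside it. Since the resulting policy cannot be tested before deployment, one needs a guarantee that converts model error into regret. Fellows et al. [2] give such a guarantee for a single Bayesian agent. Xiong et al. [1] extend it to decentralized teams through MPIL. If the expected MPIL is at most $K/N$ and the concentrability coefficient is at most $C$, they bound the expected regret, as a fraction of the return range, by $2\sqrt{CK/((1-\gamma)N)}$, where $\gamma$ is the discount factor.

This guarantee concerns one true environment and a growing dataset. The usual evidence that $N^{-1/2}$ is optimal comes from minimax constructions, which plant a different gap for each $N$. In a fixed problem, policy regret often decays faster than estimation error [5, 7, 8]. The bound is also the same for one agent and for many. It therefore leaves open whether its rate occurs in any one environment, and whether decentralization affects the answer.

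We answer both questions for finite action sets, in the idealized setting where the data record a Markov latent state. We construct a two-agent instance that attains the bound up to a universal constant at every $N$, for any $\gamma$ and any $C,K$ above universal thresholds. If its two agents pool their observations, the same posterior gives zero regret. More generally, when every policy is covered, one agent with $A$ actions always has regret $o(N^{-1/2})$. A lower bound of order $N^{-1/2}(\log N)^{-p/2}$ at all large $N$ is then possible exactly when $p>\min\{1,\log_A(1/\gamma)\}$. Teams with $Z$ observation symbols per agent and deterministic Bayes-optimal policies lie in between. The slowest rate that they can sustain at all large $N$ is $N^{-1/2}(\log\log N)^{-\log_Z(1/\gamma)/2}$.

The lower bounds concern the Bayes-optimal policy, which is the object of the guarantee in [1]. They do not apply to every learner, since a learner could hard-code any one environment. Each uses an infinite state space and the exact posterior of a well-specified one-parameter model with a Beta prior. The model is Lipschitz in its parameter but is not differentiable at the truth. The upper bounds need no smoothness or margin condition, and they allow approximate posteriors such as ensembles.

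## 2 Preliminaries

We consider a decentralized partially observable Markov decision process (Dec-POMDP) with standard Borel state and observation spaces, $A\ge2$ joint actions, and rewards in $[0,1]$. At a state–joint-action pair $x$, a world model $\mathcal M$ generates the next state, reward and local observations from a product kernel
$$\mathcal M(ds',dr,dz'\mid x)=P_{T,R}(ds',dr\mid x)\prod_i P_{O_i}(dz_i'\mid x).$$
All models share the law of the initial state and observations. This is the kernel structure of [1, Assumption A.1]. We treat the latent state as given and do not require it to be the output of a recurrent encoder.

Each agent acts as a function of its own observation–action history and a private random seed. In the true model $\mathcal M^\star$, a joint policy $\pi$ has normalized value, regret and occupancy
$$J(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^tr_t,\qquad \operatorname{reg}(\pi)=J(\pi^\star)-J(\pi),\qquad \rho^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(x_t\in\cdot),$$
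where $\pi^\star$ is optimal.

The dataset consists of $N$ independent transitions, with $x$ drawn from a fixed distribution $\nu$. It determines a distribution $\Pi_N$ over world models, which we call the posterior. The MPIL is
$$\mathcal I_N=\mathbb E_{\mathcal M\sim\Pi_N}\,\mathbb E_{x\sim\nu}\,D_{\rm KL}\big(\mathcal M^\star(\cdot\mid x)\,\|\,\mathcal M(\cdot\mid x)\big).$$
A Bayes-optimal policy $\hat\pi_N$ maximizes the value averaged over $\Pi_N$, and we write $R_N=\mathbb E\operatorname{reg}(\hat\pi_N)$. In the upper bounds, $\pi^\star$ and a measurable choice of $\hat\pi_N$ are assumed to exist. In our examples the maximizers exist, and the lower bounds hold for every choice.

An *instance* consists of $\mathcal M^\star$, $\nu$ and a rule producing $\Pi_N$. Neither $\mathcal M^\star$ nor $\nu$ depends on $N$. A policy is *covered* if $\rho^\pi\le C\nu$. We use three conditions.

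- **Contraction:** $\mathbb E\,\mathcal I_N\le K/N$ for all $N\ge1$.
- **Two-policy coverage:** $\pi^\star$ and, almost surely, every $\hat\pi_N$ are covered.
- **Uniform coverage:** every policy is covered.

Under the first two conditions, [1, Theorem 5.2] gives
$$R_N\le 2\sqrt{\frac{CK}{(1-\gamma)N}}.\tag{1}$$
A set $E$ of positive integers has *logarithmic density zero* if $\sum_{N\in E,\,N\le n}1/N=o(\log n)$.

## 3 Related Work

The closest results are (1) and its single-agent predecessor [2], which takes a supremum of the information loss over policies. Minimax theory gives sharp rates in tabular problems [3, 4], using instances that depend on the target accuracy. Robustness theory bounds the loss from planning in an incorrect partially observed model [11]. These results do not identify the slowest regret curve of a fixed instance.

Improvements for a fixed distribution originate in classification. Plug-in classifiers converge faster than the underlying regression estimate in $L^2$ [5], and margin conditions quantify the gain [6]. Hu et al. [8] develop the margin approach for offline MDPs. Luedtke and Chambaz [7] obtain regret $o_P(N^{-1/2})$ for Donsker policy classes without a margin condition. The theory of universal rates identifies $o(N^{-1/2})$ as one of the basic regimes of agnostic classification [9, 10]. Our one-agent upper bound starts from the observation behind [5, 6, 8] that a large decision error requires a large estimation error.

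Several other ingredients are known. The posterior calculation uses the predictive-density argument of Walker [12]. The two-agent example builds on the problem of agreeing on a bit from correlated sources [13], and takes its horizon factor from a self-loop as in [4]. Checking one agent's answers against another's is the mechanism behind the complexity of Dec-POMDPs [14]. A different threshold between branching and discounting, $\gamma\sqrt A=1$, appears in open-loop planning [15]. To our knowledge, the sharp rates below and the resulting separation between one and two agents are new.

## 4 Methodology

This section gives one tool for the upper bounds and one construction shared by all the lower bounds.

### 4.1 Conditional Value Errors

Let $T$ be an independent time with $\mathbb P(T=t)=(1-\gamma)\gamma^t$, and put $Y=r_T$. For a fixed dataset, let $P^\pi$ be the true law of the seeds, $T$, and the trajectory through transition $T$. Let $\bar P^\pi$ be the corresponding law when the model is first drawn from $\Pi_N$. The means of $Y$ under these laws are the true and posterior values of $\pi$.

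**Proposition 4.1.** *Suppose $X:=C\mathcal I_N/(1-\gamma)<\infty$. For every covered $\pi$ we have $P^\pi\ll\bar P^\pi$, and for every statistic $W$,*
$$\mathbb E_{P^\pi}\Big(\mathbb E_{P^\pi}[Y\mid W]-\mathbb E_{\bar P^\pi}[Y\mid W]\Big)^2\le X/2.$$

Appendix A.1 contains the proof. We use this inequality to compare policies that separate only on a rare event.

### 4.2 Ladders of Near-Optimal Policies

In a *coin model*, the kernel is known except for the bias of one coin. At $x$, the coin is flipped with known probability $\lambda(x)$ and has bias $p_0(x)+g(x)$, where $p_0\in[1/4,3/4]$. The recorded transition shows whether it was flipped and how it landed. The true environment has $g=0$. We require the value of $\pi$ under perturbation $g$ to equal $J(\pi)+\int g\,d\mu^\pi$ for a finite measure $\mu^\pi$. Norms and inner products of perturbations are taken in $L^2(\lambda\nu)$.

A *$(\varrho,\varepsilon)$-ladder* consists of scales $\theta_k=\theta_02^{-k}$, functions $e_k$, heights $H_k>0$ and policies $\pi_k$ for $k\ge0$, together with a constant $\Lambda>0$. Writing $d_k=\theta_kH_k$ and $\phi_k(\pi)=\int e_k\,d\mu^\pi$, we require the following for all $j,k,\pi$.

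- **(L0)** $\|e_k\|=1$, $\ \langle e_k,e_{k+1}\rangle\ge-\frac12$, $\ \theta_k|e_k|\le\frac18$, and $\varrho\le H_{k+1}/H_k\le1$.
- **(L1)** $\operatorname{reg}(\pi_k)\le\varepsilon d_k$, $\ \phi_k(\pi_k)\ge H_k$, and $\phi_j(\pi_k)\ge-\varepsilon H_j$.
- **(L2)** $\theta_k\phi_k(\pi)\le\varepsilon d_k+\Lambda\operatorname{reg}(\pi)$.

Condition (L1) says that the model error $\theta_ke_k$ makes $\pi_k$ attractive. Condition (L2) says that any policy exploiting this error pays true regret of order $d_k$.

### 4.3 The Posterior on a Ladder

Set $g_0=0$ and $g_{\theta_k}=\theta_ke_k$, and interpolate linearly on each interval $[\theta_{k+1},\theta_k]$. The map $\theta\mapsto g_\theta$ is $3$-Lipschitz on $[0,\theta_0]$, and the truth is $\theta=0$. For $\kappa\ge1$, give $\theta/\theta_0$ the $\mathrm{Beta}(\kappa,1)$ prior and use the exact posterior. The choice $\kappa=1$ is the uniform prior.

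**Proposition 4.2.** *There is a universal constant $K_0$, and for each $\varrho\in(0,1]$ there are $\varepsilon(\varrho)\in(0,1/4]$ and $c(\varrho)>0$, with the following property. For every $(\varrho,\varepsilon(\varrho))$-ladder, $\kappa\ge1$ and $N\ge1$,*
$$\mathbb E\,\mathcal I_N\le\frac{K_0\kappa}{N},\qquad R_N\ge\frac{c(\varrho)}{\Lambda}\,d_m,\qquad\text{where } m=\min\{k\ge0:N\theta_k^2\le\kappa\}.$$

Appendix A.2 contains the proof. Since $\theta_m$ has order $N^{-1/2}$, the remaining question is how slowly the heights can decrease under a given information structure.

## 5 Regret Analysis

We treat general teams, teams with finite observation alphabets, and single agents in turn. Every lower-bound instance uses the posterior of Section 4.3 and satisfies uniform coverage.

### 5.1 Two Agents with Continuous Observations

**Theorem 5.1.** *There is a universal $c>0$ with the following property. For every $\gamma\in[0,1)$, $C\ge16$ and $K\ge K_0$, some instance with two binary-action agents satisfies contraction with constant $K$, uniform coverage with constant $C$, and*
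$$R_N\ge c\min\left\{1,\sqrt{\frac{CK}{(1-\gamma)N}}\right\}\qquad\text{for every }N\ge1.$$
*If one controller receives both observations and chooses both actions, its Bayes-optimal regret under the same posterior is zero for every $N$.*

Appendix A.3 contains the proof. Thus (1) is sharp in all its parameters along a single learning curve.

The square root in the pointwise bound of [1, Theorem 5.1] is also necessary, even if the bound may depend on the instance. Indeed, suppose $\operatorname{reg}(\hat\pi_N)\le F(\mathcal I_N)$ with $F(y)=o(\sqrt y)$ as $y\to0$. We may take $F\le1$, so for each $\delta>0$ there is $c_\delta$ with $F(y)\le\delta\sqrt y+c_\delta y$. Contraction would then give $R_N=o(N^{-1/2})$, contradicting the theorem.

### 5.2 Teams with Finite Observation Alphabets

**Theorem 5.2.** *Let $\gamma\in(0,1)$, let $Z\ge2$ be an integer, and put $\zeta=\log_Z(1/\gamma)$. Suppose each agent's observations, including the initial one, lie in an alphabet of size at most $Z$.*

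*(a) Assume contraction and two-policy coverage, and let $\hat\pi_N$ be deterministic. Then $R_N=o(N^{-1/2})$. Moreover, outside a set of logarithmic density zero,*
$$R_N\le c(\gamma,A,Z)\sqrt{CK/N}\,(\log\log N)^{-\zeta/2}.$$

*(b) Some such instance with two binary-action agents satisfies contraction with $K=K_0$, uniform coverage with $C=8$, and*
$$R_N\ge c'(\gamma,Z)\,N^{-1/2}(\log\log N)^{-\zeta/2}\qquad\text{for every }N\ge16,$$
*where $c'(\gamma,Z)>0$.*

Appendix A.4 contains the proof. With finite alphabets, compactness ensures that a deterministic Bayes-optimal policy exists. Part (a) therefore improves (1) without strengthening its contraction or coverage conditions, and part (b) shows that the improvement has the best possible order.

### 5.3 A Series Test for One Agent

Let $\gamma\in(0,1)$ and $\beta=\log_A(1/\gamma)$. For $\eta\in(0,1]$, define
$$\Psi(\eta)=\begin{cases}\eta^2,&\gamma A<1,\\ \eta^2/\log(e/\eta),&\gamma A=1,\\ \eta^{2/\beta},&\gamma A>1.\end{cases}$$
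Call a sequence $(\eta_N)$ in $(0,1]$ *regular* if $\eta_N$ is nonincreasing and $N^{1/4}\eta_N$ is nondecreasing.

**Theorem 5.3.** *Consider one agent with $A$ actions and an arbitrary observation space, and let $(\eta_N)$ be regular.*

*(a) Under contraction and uniform coverage, $R_N=o(N^{-1/2})$ and*
$$\sum_{N:\ R_N\ge\eta_N/\sqrt N}\frac{\Psi(\eta_N)}{N}\le c(\gamma,A,CK).$$

*(b) If $\sum_N\Psi(\eta_N)/N<\infty$, some instance satisfies contraction with $K=K_0$, uniform coverage with $C=2A$, and $\inf_N\sqrt N R_N/\eta_N>0$.*

*Hence, under contraction and uniform coverage, a lower bound of order $\eta_N/\sqrt N$ at every $N$ is possible if and only if $\sum_N\Psi(\eta_N)/N<\infty$.*

Appendix A.5 contains the proof. The sequence $\eta_N=(\log(N+N_0))^{-p/2}$ is regular for large $N_0$, and it passes the test exactly when $p>\min\{1,\beta\}$. For $0<p<\min\{1,\beta\}$, apply part (a) with the constant sequence $(\log n)^{-p/2}$ and sum over $N\le n$. This gives
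$$R_N\le N^{-1/2}(\log N)^{-p/2}$$
outside a set of logarithmic density zero.

The theorem includes teams that share all their observations and act as one controller. Under contraction and uniform coverage, no such team can sustain the rate that two separate agents sustain in Theorem 5.2(b), even with binary observations.

## 6 Conclusion

Under MPIL contraction and uniform coverage, the slowest regret curve of a fixed instance depends on the information structure. Two agents with continuous observations can sustain the rate $N^{-1/2}$. At most sample sizes, finite alphabets give deterministic Bayes-optimal policies a gain of a power of $\log\log N$, and centralized control gives a power of $\log N$. Both exponents are sharp.

Two questions remain open. We do not know whether Theorem 5.3(a) holds under two-policy coverage, because its proof needs coverage of policies that switch to optimal play midway through a trajectory. Our lower bounds also do not address finite state spaces or differentiable parametric models, where faster rates may hold.

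## A Appendix

Throughout, $B=\sqrt{2CK/(1-\gamma)}$, so contraction gives $\mathbb E[2X]\le B^2/N$. The symbol $\mathsf U$ denotes the policy that takes independent uniform actions. Other new notation is local to each proof.

### A.1 Proof of Proposition 4.1

Let $D(x)$ be the posterior average of the one-step KL divergence at $x$. As in [1, 2], convexity of KL and the chain rule give
$$D_{\rm KL}(P^\pi\|\bar P^\pi)\le\sum_{t\ge0}\gamma^t\,\mathbb E^\pi D(x_t)=\frac{1}{1-\gamma}\int D\,d\rho^\pi\le X.$$
This implies absolute continuity. By data processing and the chain rule, the $P^\pi$-mean of the KL divergence between the two conditional laws of $Y$ given $W$ is at most $X$. Since $Y\in[0,1]$, Pinsker's inequality bounds the squared difference of their means by half that divergence. ∎

### A.2 Proof of Proposition 4.2

**One sample.** For $\theta\in\Theta_k:=[\theta_{k+1},\theta_k]$, we have $g_\theta=se_k+s'e_{k+1}$ with $s,s'\ge0$ and $s+s'=\theta$. By (L0),
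$$\theta^2/4\le s^2+s'^2-ss'\le\|g_\theta\|^2\le\theta^2,\qquad |g_\theta|\le1/8.$$
Write the one-sample likelihood ratio against the truth as $1+D_\theta$. Here $D_\theta$ equals $0$, $g_\theta/p_0$ or $-g_\theta/(1-p_0)$ for no flip, heads or tails. Under the truth,
$$\mathbb ED_\theta=0,\qquad|D_\theta|\le\tfrac12,\qquad\theta^2\le\mathbb ED_\theta^2\le6\theta^2.$$
For $|y|\le1/2$,
$$-\log(1+y)\le-y+y^2,\quad(1+y)^{1/2}\le1+\tfrac y2-\tfrac{y^2}{16},\quad(1+y)^{-1/2}\le1-\tfrac y2+y^2.$$
Hence the $\nu$-averaged KL divergence at $\theta$ is at most $6\theta^2$, and
$$\mathbb E(1+D_\theta)^{1/2}\le e^{-\theta^2/16},\qquad\mathbb E(1+D_\theta)^{-1/2}\le e^{6\theta^2}.$$

**Posterior location.** Let $L_k$ be the $N$-sample likelihood ratio averaged over the prior conditioned on $\Theta_k$. It is a product of successive predictive ratios. Since $D_\theta$ is affine on $\Theta_k$, each factor has the form $1+D_{\bar\theta}$, where $\bar\theta\in\Theta_k$ depends only on earlier samples. Successive conditioning gives
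$$\mathbb EL_k^{1/2}\le e^{-N\theta_k^2/64},\qquad\mathbb EL_m^{-1/2}\le e^{6\kappa}.$$
The prior mass of $\Theta_k$ is proportional to $2^{-\kappa k}$. Thus $\Pi_N(\Theta_k)\le\min\{1,2^{\kappa(m-k)}L_k/L_m\}$. Using $\min\{1,y\}\le y^{1/4}$ and Cauchy–Schwarz,
$$\mathbb E\,\Pi_N(\Theta_k)\le\min\big\{1,\ 2^{\kappa(m-k)/4}\exp(3\kappa-N\theta_k^2/128)\big\}.$$
For $1\le i\le m$ we have $N\theta_{m-i}^2>\kappa4^{i-1}$. Also $\min\{1,y^\kappa\}\le y$. Therefore $\mathbb E\,\Pi_N(\Theta_{m+i})\le\chi_i$, where
$$\chi_i=e^32^{-i/4}\quad(i\ge0),\qquad\chi_{-i}=e^32^{i/4}e^{-4^i/512}\quad(i\ge1).$$
It follows that $\mathbb E\,\mathcal I_N\le6\theta_m^2\sum_{i\in\mathbb Z}4^{-i}\chi_i\le K_0\kappa/N$, with $K_0=6\sum_{i\in\mathbb Z}4^{-i}\chi_i<\infty$.

**Regret.** The posterior mean of $g_\theta$ is $\sum_kq_k\theta_ke_k$. The weights are nonnegative, sum to one, and satisfy $q_k\le\Pi_N(\Theta_k)+\Pi_N(\Theta_{k-1})$, with $\Theta_{-1}=\emptyset$. Put $S=\sum_kq_kd_k$. Since $\varrho/2\le d_{k+1}/d_k\le1/2$,
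$$\mathbb ES\le c_1d_m,\qquad c_1=\sum_{i\in\mathbb Z}(\chi_i+\chi_{i-1})(2/\varrho)^{\max\{-i,0\}}<\infty.$$
Choose a universal $n$ with $\sum_{|i|>n}(\chi_i+\chi_{i-1})\le1/8$. By Markov's inequality, with probability at least $1/2$ we have both $S\le4c_1d_m$ and $\sum_{|k-m|\le n}q_k\ge1/2$. On this event, some $k$ with $|k-m|\le n$ satisfies
$$q_kd_k\ge2c_2d_m,\qquad d_k+2S\le c_3d_m,$$
where $c_2=(\varrho/2)^n/(8n+4)$ and $c_3=(2/\varrho)^n+8c_1$. Define $\varepsilon(\varrho)=\min\{1/4,c_2/c_3\}$.

The posterior value of $\pi$, minus $J(\pi^\star)$, equals
$$F(\pi)=-\operatorname{reg}(\pi)+\sum_jq_j\theta_j\phi_j(\pi).$$
Condition (L1) gives $F(\pi_k)\ge q_kd_k-\varepsilon d_k-\varepsilon S$. Condition (L2) gives $F(\hat\pi_N)\le\varepsilon S+\Lambda\operatorname{reg}(\hat\pi_N)$. Since $F(\hat\pi_N)\ge F(\pi_k)$, on the event above
$$\Lambda\operatorname{reg}(\hat\pi_N)\ge q_kd_k-\varepsilon(d_k+2S)\ge c_2d_m.$$
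Take $c(\varrho)=c_2/2$. ∎

### A.3 Proof of Theorem 5.1

**Environment.** Let $\varepsilon=\varepsilon(1)$. Draw independent pairs $(u_k,v_k)_{k\ge0}$ of uniform signs with $\mathbb E\,u_kv_k=1-\varepsilon2^{-k-1}$. The initial state is $(u,v)$. Agent 1 observes $u$, agent 2 observes $v$, and all later observations are constant. Write $a,b\in\{\pm1\}$ for their first actions.

Call the initial states and the waiting states $(u,v,a,b)$ *active*. From an active state, with probability $\gamma$ the reward is zero and the next state is $(u,v,a,b)$. Otherwise the coin is flipped, with true bias $p_0=\frac12+\frac{ab}4$. Heads gives reward one and leads to an absorbing state that always pays one. Tails gives reward zero and leads to an absorbing state that always pays zero. Later actions have no effect.

The flip occurs at time $t$ with probability $(1-\gamma)\gamma^t$, and heads then gives normalized return $\gamma^t$. For a perturbation $g(u,v,a,b)$, the value is therefore $\mathbb E^\pi[p_0+g]/(1+\gamma)$. This is a coin model.

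**Coverage.** The state–action pair at time $t$ depends on the policy only through the first and the current joint action. Hence $\rho^\pi\le16\rho^{\mathsf U}$. Let $\nu$ be $(16/C)\rho^{\mathsf U}$ plus mass $1-16/C$ on an absorbing state–action pair. Uniform coverage holds.

Active pairs have $\rho^{\mathsf U}$-mass $1/(1+\gamma)$, so $\lambda\nu$ has total mass
$$\bar\lambda=\frac{16(1-\gamma)}{C(1+\gamma)}.$$
Under $\lambda\nu/\bar\lambda$, the pair $(u,v)$ has its initial law, and $(a,b)$ is uniform and independent of it.

**Ladder.** On active pairs put $e_k=au_k/\sqrt{\bar\lambda}$, and put $e_k=0$ elsewhere. These functions are orthonormal. Set
$$\theta_0=\frac{\sqrt{\bar\lambda}}8,\qquad H_k=\frac1{(1+\gamma)\sqrt{\bar\lambda}},\qquad\text{so that}\qquad d_k=\frac{2^{-k}}{8(1+\gamma)}.$$
Then (L0) holds with $\varrho=1$.

For any policy, let $f_1(u)=\mathbb E[a\mid u]$ and $f_2(v)=\mathbb E[b\mid v]$. For finite $S$, write $\hat f_i(S)$ for their Fourier–Walsh coefficients. Equal constant actions are optimal, so
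$$\operatorname{reg}(\pi)=\frac{1-\mathbb Ef_1(u)f_2(v)}{4(1+\gamma)},\qquad\phi_k(\pi)=H_k\hat f_1(\{k\}).$$
The policy $\pi_k$ that plays $(u_k,v_k)$ has regret $\varepsilon d_k$ and satisfies (L1).

Put $\sigma_S=\prod_{j\in S}(1-\varepsilon2^{-j-1})\in[0,1]$. By Parseval's identity,
$$\mathbb Ef_1f_2=\sum_S\sigma_S\hat f_1(S)\hat f_2(S)\le\sum_S\sigma_S\frac{\hat f_1(S)^2+\hat f_2(S)^2}2\le1-\varepsilon2^{-k-2}\hat f_1(\{k\})^2.$$
Thus $\operatorname{reg}(\pi)\ge\varepsilon d_k\hat f_1(\{k\})^2/2$. The inequality $y\le\varepsilon+y^2/(4\varepsilon)$ gives (L2) with $\Lambda=1/(2\varepsilon^2)$.

Apply Proposition 4.2 with $\kappa=K/K_0$. Contraction holds, and $R_N$ is at least a universal multiple of $2^{-m}$. Either $m=0$, or $\theta_m>\frac12\sqrt{\kappa/N}$ and
$$2^{-m}>4\sqrt{\frac{\kappa}{\bar\lambda N}}\ge\sqrt{\frac{CK}{K_0(1-\gamma)N}}.$$
This proves the lower bound.

**Existence of a Bayes-optimal policy.** The posterior mean bias is $\frac12+\frac{ab}4+aG(u)$ for a bounded function $G$. The agents therefore maximize $\mathbb E[f_1f_2/4+f_1G]$ over $|f_1|,|f_2|\le1$. Replace $f_1f_2$ by its upper bound $1-|f_1-f_2|$. The new objective is concave and norm-continuous on a weakly compact convex subset of $L^2\times L^2$, so it attains its maximum. Threshold both maximizing functions at a common uniform level in $[-1,1]$. The original objective of the resulting sign-valued pair has mean equal to that maximum, so some fixed threshold gives an optimal policy.

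**Pooled observations.** For either value of $a$, the choice $b=a$ strictly maximizes the posterior mean bias. A centralized Bayes-optimal controller thus plays $a=b$ almost surely, which is optimal in the true environment. ∎

### A.4 Proof of Theorem 5.2

#### A.4.1 Upper Bound

The *$n$-prefix* of a deterministic policy is its restriction to times $t<n$. Each local action is a function of the local observations so far, so there are at most $A^{Z+\dots+Z^n}\le A^{2Z^n}$ prefixes.

Suppose a covered policy $\pi$ has the same $n$-prefix as $\hat\pi_N$. The two policies give the same mean of $Y\mathbf 1\{T<n\}$ in every model. Bayes optimality therefore orders their posterior means of $Y$ given $T\ge n$. By Proposition 4.1 with $W=\mathbf 1\{T\ge n\}$, each of these conditional means is within $\sqrt{X/(2\gamma^n)}$ of its true value. Hence
$$\operatorname{reg}(\hat\pi_N)\le\operatorname{reg}(\pi)+\sqrt{2\gamma^nX}.\tag{2}$$
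The same argument with $n=0$ and $\pi=\pi^\star$ gives $\operatorname{reg}(\hat\pi_N)\le\sqrt{2X}$.

Fix $\eta\in(0,1]$, and let $n$ be least with $\gamma^{n/2}\le\eta/4$. For each prefix $\sigma$, let $r(\sigma)$ be the infimum of regret over covered deterministic policies with that prefix. These numbers do not depend on $N$. Put $G=\sqrt N\,r(\hat\sigma)/B$, where $\hat\sigma$ is the prefix of $\hat\pi_N$. Since $r(\hat\sigma)\le\sqrt{2X}$, we have $\mathbb EG^2\le1$.

Suppose $R_N\ge\eta B/\sqrt N$. By (2) and Jensen's inequality, $\mathbb EG\ge3\eta/4$. Each of the events $G<\eta/4$ and $G>4/\eta$ contributes at most $\eta/4$ to this mean. Consequently some prefix satisfies
$$\eta/4\le\sqrt N\,r(\sigma)/B\le4/\eta.$$
For a given prefix, such $N$ lie in a bounded interval whose endpoints have ratio $(4/\eta)^4$. There are thus finitely many such $N$ for each $\eta$, which proves $R_N=o(N^{-1/2})$.

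Since $Z^n\le Z(4/\eta)^{2/\zeta}$, we also obtain
$$\sum_{N:\ R_N\ge\eta B/\sqrt N}\frac1N\le A^{2Z^n}\big(1+4\log(4/\eta)\big)\le\exp(c_4\eta^{-2/\zeta}),$$
with $c_4=c_4(\gamma,A,Z)$. For large $\bar N$, take $\eta=(2c_4/\log\log\bar N)^{\zeta/2}$. The integers $16\le N\le\bar N$ with
$$R_N>BN^{-1/2}(2c_4/\log\log N)^{\zeta/2}$$
all occur in this sum, so their reciprocals add to at most $\sqrt{\log\bar N}$. ∎

#### A.4.2 Lower Bound

**Codes.** Put $\varepsilon=\varepsilon(\sqrt\gamma)$ and $n_t=Z^{t+1}$. Choose $t_0$ with $\exp(\varepsilon^2n_{t_0}/4)\ge2$. For each level $t\ge t_0$, choose $\lfloor\exp(\varepsilon^2n_t/4)\rfloor$ codewords $w:[Z]^{t+1}\to\{\pm1\}$ with pairwise $|\langle w,w'\rangle|\le\varepsilon$. Inner products of codewords are uniform averages. Such a family exists by a union bound, because Hoeffding's inequality bounds the failure probability of a random pair by $2\exp(-\varepsilon^2n_t/2)$.

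Give the codewords of level $t$ distinct *names* in $[Z]^{n_t}$. Reserve one codeword at each level. List all the others as $w_0,w_1,\dots$ in order of their level $t(k)$. Then
$$t(k+1)-t(k)\in\{0,1\},\qquad n_{t(k)}=O(\log(k+2)).\tag{3}$$
The second statement holds because all unreserved codewords of the preceding level come before $w_k$. Constants in this proof depend only on $\gamma$ and $Z$.

Set
$$H_k=\sqrt{(1-\gamma)\gamma^{t(k)}},\qquad\omega_t=\tfrac18(1-\gamma)\gamma^{n_t}2^{t_0-t-1}Z^{-n_t}.$$
By (3), $H_k$ and $\omega_{t(k)}$ are bounded below by inverse polynomials in $k+2$. We can therefore choose $\theta_0\le1$ so that $\theta_k\le H_k/8$ and $d_k\le\omega_{t(k)}/4$ for all $k$. Assign cost $\delta(w_k)=\varepsilon d_k/\omega_{t(k)}$ to $w_k$, and cost zero to reserved codewords.

**Environment.** Initially, draw independent uniform sequences $u,v$ over $[Z]$ and an independent hidden level $\ell\ge t_0$ with $\mathbb P(\ell=t)=2^{t_0-t-1}$. At time $t$, the agents observe $u_t$ and $v_t$ respectively, and choose signs $a_t$ and $b_t$. The state stores $(t,u,v,\ell)$ and, after time $\ell$, the action $a_\ell$.

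Every reward is a coin flip. Its true bias is $1/2$, with one exception. If the time is $n_\ell$, the string $(v_1,\dots,v_{n_\ell})$ names a level-$\ell$ codeword $w$, and $b_{n_\ell}=1$, then
$$p_0=\tfrac12+\tfrac18\big(a_\ell\,w(u_0,\dots,u_\ell)-\tfrac34-\delta(w)\big)\in[\tfrac14,\tfrac34].$$
In effect, agent 2 is asked whether agent 1 uses the codeword $w$.

A state–action pair contains at most three action bits, and its other components do not depend on the policy. Hence $\nu=\rho^{\mathsf U}$ gives uniform coverage with $C=8$. This is a coin model with $\lambda=1$ and $\mu^\pi=\rho^\pi$.

**True values.** Let $f_t=\mathbb E[a_t\mid u_0,\dots,u_t]$. Let $y_w$ be the probability that agent 2 answers $1$ when asked about $w$. The agents' observations and seeds are independent, so
$$J(\pi)=\tfrac12+\sum_{t\ge t_0}\omega_t\sum_{w\text{ of level }t}y_w\big(\langle f_t,w\rangle-\tfrac34-\delta(w)\big).$$
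For distinct codewords of one level,
$$\langle f_t,w\rangle+\langle f_t,w'\rangle\le\mathbb E|w+w'|=1+\langle w,w'\rangle\le1+\varepsilon.\tag{4}$$
At most one term of each inner sum is therefore positive. That sum is at most $\frac14-D_t$, where
$$D_t=\min\Big\{\tfrac14,\ \min_w\big(1-\langle f_t,w\rangle+\delta(w)\big)\Big\}\ge0.$$
Playing the reserved codeword and confirming only that codeword attains $1/4$ at every level. Thus $\operatorname{reg}(\pi)\ge\sum_t\omega_tD_t$.

**Ladder.** Define $e_k=\mathbf 1\{t=t(k)\}\,a_tw_k(u_0,\dots,u_t)/H_k$. Then (L0) holds with $\varrho=\sqrt\gamma$, and $\phi_k(\pi)=H_k\langle f_{t(k)},w_k\rangle$.

Let $\pi_k$ play and confirm $w_k$ at level $t(k)$, and the reserved codeword at every other level. Its regret is $\omega_{t(k)}\delta(w_k)=\varepsilon d_k$. The correlation bound gives the rest of (L1).

For (L2), put $t=t(k)$. If $D_t=1/4$, or if the inner minimum is attained at $w_k$, then $\operatorname{reg}(\pi)\ge\varepsilon d_k\ge\varepsilon\theta_k\phi_k(\pi)$. Otherwise (4) gives $\langle f_t,w_k\rangle\le\varepsilon+D_t$, and hence $\theta_k\phi_k(\pi)\le\varepsilon d_k+\omega_tD_t$. Thus (L2) holds with $\Lambda=1/\varepsilon$.

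Apply Proposition 4.2 with $\kappa=1$. We have $\theta_m\ge\min\{\theta_0,1/(2\sqrt N)\}$ and $m\le1+\log_4N$. Also $H_m^2\ge(1-\gamma)n_{t(m)}^{-\zeta}$, and (3) gives $n_{t(m)}=O(\log\log N)$ for $N\ge16$. Substituting into $d_m=\theta_mH_m$ proves the claim. ∎

### A.5 Proof of Theorem 5.3

#### A.5.1 Upper Bound

**Large mistakes are rare.** A single agent controls an MDP whose states are its histories $h$. In the true environment, define the normalized optimal values by
$$Q(h,a)=\mathbb E[(1-\gamma)r+\gamma V(h')\mid h,a],\qquad V(h)=\max_aQ(h,a).$$
Put $\Delta_t=V(h_t)-Q(h_t,a_t)\ge0$ and $\Gamma_t=\max_{s\le t}\Delta_s$. Telescoping gives
$$\operatorname{reg}(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi\Delta_t\le\frac{\mathbb E^\pi\Gamma_T}{1-\gamma}.\tag{5}$$

Fix the dataset and $\delta>0$. Let $\tau$ be the first time at which $\hat\pi_N$ prescribes an action with gap greater than $\delta$. Let $\pi'$ follow $\hat\pi_N$ before $\tau$ and play optimally for the true environment from $\tau$ onward. Define $W$ to be the seed together with $h_\tau$ if $\tau\le T$, and a dummy symbol otherwise. In every model, $W$ has the same law under both policies.

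On $\{\tau\le T\}$, switching to $\pi'$ raises the true conditional mean of $Y$ given $W$ by at least $\delta$. Almost surely under $\bar P^{\hat\pi_N}$, it does not raise the posterior conditional mean. Otherwise, switching only at the values of $W$ where it does would improve on $\hat\pi_N$. By absolute continuity, this also holds almost surely under $P^{\hat\pi_N}$.

On $\{\tau\le T\}$, the absolute conditional value errors of the two policies therefore sum to at least $\delta$. Both policies are covered. Squaring and applying Proposition 4.1 gives $\delta^2P^{\hat\pi_N}(\tau\le T)\le2X$. Averaging over the dataset, we find that $G=\sqrt N\,\Gamma_T/B$ satisfies
$$\mathbb P(G>y)\le y^{-2}\qquad(y>0).\tag{6}$$

**Reduction to the uniform policy.** Suppose $R_N\ge\eta/\sqrt N$ with $\eta\in(0,1]$. Put $\eta'=c_0\eta$, where $c_0=\min\{1,(1-\gamma)/B\}$. By (5), $\mathbb EG\ge\eta'$. Let $n=n(\eta)$ be least with $\gamma^{n/2}\le\eta'/8$. By (6),
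$$\mathbb E[G;\,G>8/\eta']\le\frac{\eta'}4,\qquad\mathbb E[G;\,T\ge n]\le\int_0^\infty\min\{\gamma^n,y^{-2}\}\,dy=2\gamma^{n/2}\le\frac{\eta'}4.$$
With $\psi(y)=y\mathbf 1\{y\le8\}$, it follows that $\mathbb E[\psi(\eta'G);\,T<n]\ge\eta'^2/2$.

Under any policy, the law of $(h_t,a_t)$ has density at most $A^{t+1}$ relative to its law under $\mathsf U$. The function $\Gamma_t$ of $(h_t,a_t)$ does not depend on the data. Hence
$$\frac{\eta'^2}2\le A\sum_{t<n(\eta)}(\gamma A)^t\,\mathbb E^{\mathsf U}\psi\big(\eta'\sqrt N\,\Gamma_t/B\big).\tag{7}$$
For fixed $\eta$, the right side tends to zero as $N\to\infty$, by bounded convergence. This proves $R_N=o(N^{-1/2})$.

**Summation over sample sizes.** Put $S(\eta)=\sum_{t<n(\eta)}(\gamma A)^t$. Let $t_N$ have law proportional to $(\gamma A)^t$ on $\{0,\dots,n(\eta_N)-1\}$. Since $n(\eta_N)$ is nondecreasing, these laws are stochastically increasing. Couple them by a common quantile, independent of one trajectory of $\mathsf U$, so that $t_N$ is nondecreasing. Define
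$$y_N=c_0\eta_N\sqrt N\,\Gamma_{t_N}/B.$$
By regularity, $N^{-1/4}y_N$ is nondecreasing. Whenever $y_M\le8$,
$$\sum_{N\le M}\frac{y_N}N\le8M^{-1/4}\sum_{N\le M}N^{-3/4}\le32.$$
Thus $\sum_N\psi(y_N)/N\le32$ on every sample path. Dividing (7) by $NS(\eta_N)$ and summing gives
$$\sum_{N:\ R_N\ge\eta_N/\sqrt N}\frac{\eta_N^2}{N\,S(\eta_N)}\le\frac{64A}{c_0^2}.$$

Finally, $n(\eta)\le1+2\log(8/(c_0\eta))/\log(1/\gamma)$. So $S(\eta)$ is $O(1)$, $O(\log(e/\eta))$ or $O(\eta^{2-2/\beta})$ according as $\gamma A<1$, $\gamma A=1$ or $\gamma A>1$. In each case $\Psi(\eta)=O(\eta^2/S(\eta))$, with constants depending only on $\gamma$, $A$ and $CK$. This proves (a).

For the "only if" statement, apply (a) to $(c\eta_N)$ for a suitable $c\in(0,1]$, and use $\inf_\eta\Psi(c\eta)/\Psi(\eta)>0$. ∎

#### A.5.2 Lower Bound

Put $s_k=\eta_{4^k}$. Since $\Psi$ is increasing, the hypothesis gives $\sum_k\Psi(s_k)<\infty$. Regularity gives $s_k/\sqrt2\le s_{k+1}\le s_k$. Constants below may depend on $\gamma$, $A$ and the sequence.

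**Intervals and words.** Label the actions $0,\dots,A-1$. We first find intervals $U_k\subseteq[0,1)$ and action words $\alpha_k$, each ending in a nonzero letter, with two properties.

- **(P1)** The numbers $H_k=\sqrt{(1-\gamma)\gamma^{|\alpha_k|}|U_k|}$ are nonincreasing and within constant factors of $s_k$.
- **(P2)** If $j<k$ and $U_j\cap U_k\ne\emptyset$, then $\alpha_j$ is not a prefix of $\alpha_k$. A word counts as a prefix of itself.

*Case $\gamma A<1$.* Take disjoint intervals with lengths proportional to $s_k^2$, and let every $\alpha_k$ be the one-letter word $1$.

*Case $\gamma A>1$.* Put $t_k=t_*+\lceil\log_{1/\gamma}s_k^{-2}\rceil$. For a large integer $t_*$,
$$\sum_kA^{-t_k}\le A^{-t_*}\sum_ks_k^{2/\beta}\le1.$$
By the converse of Kraft's inequality for countable codes [16], this implies that prefix-free words of lengths $t_k$ exist. Append the letter $1$ to each, and take $U_k=[0,1)$.

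*Case $\gamma A=1$.* Put $z_k=\gamma s_k^2$. For $i\ge0$, let block $i$ consist of the finitely many $k$ with $\gamma^{2^{i+1}}<z_k\le\gamma^{2^i}$. Let $\sigma_i$ be the sum of $z_k$ over this block. Since $\log(e/s_k)=O(2^i)$ there, we have $\sum_i2^{-i}\sigma_i<\infty$. Define
$$n_i=\lceil2^{i-1}\rceil,\qquad\ell_i=8\cdot2^{-i}\sigma_i+2\gamma^{2^i-n_i},\qquad\ell=\sum_i\ell_i<\infty.$$
For block $i$, create a bin of capacity $\ell_i\gamma^{|\alpha|}$ for each word $\alpha$ of length $1,\dots,n_i$ that ends in a nonzero letter. The total capacity is $\ell_in_i(1-1/A)>2\sigma_i$. Each item $z_k$ of the block is at most half the smallest capacity.

Order the bins by nonincreasing word length. Insert the items in increasing order of $k$, moving permanently to the next bin whenever an item does not fit. Every abandoned bin is more than half full, so all items are placed.

Give the blocks disjoint intervals of lengths $\ell_i/\ell$. If item $k$ is in bin $\alpha$, set $\alpha_k=\alpha$. Choose $U_k$ of length $z_k\gamma^{-|\alpha|}/\ell$ inside its block's interval, disjoint from the intervals of other items in that bin. The bin's capacity makes this possible. Then $H_k^2=(1-\gamma)z_k/\ell$, which gives (P1). If $j<k$ and their intervals meet, they lie in different bins of the same block. Thus $\alpha_j\ne\alpha_k$ and $|\alpha_j|\ge|\alpha_k|$, which gives (P2).

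**Environment.** By (P1), $\varrho=\inf_kH_{k+1}/H_k>0$ and $H_k\ge c2^{-k/2}$ for some $c>0$. Put $\varepsilon=\varepsilon(\varrho)$, and choose $\theta_0\le1$ with $\sum_k\theta_k/H_k\le1/8$.

The agent observes a uniform $u\in[0,1)$ at time zero and nothing afterwards. The state at time $t$ is $(t,u,\xi)$, where $\xi$ assigns a sign to each action word of length $t$. Initially the empty word has sign $+1$. After action $a$, the new labels satisfy $\xi'_{\alpha a}=\xi_\alpha$ for every $\alpha$, and all other new labels are independent uniform signs. By induction, given $u$, the seed and the actions, the word actually played has label $+1$ and all other labels are independent and uniform.

Under $\nu$, draw $t$ with probability $(1-\gamma)\gamma^t$, and then draw $u$, $\xi$ and the action independently and uniformly. Fixing one label costs a density factor of $2$, and choosing the action costs at most $A$. Hence $\rho^\pi\le2A\nu$ for every policy.

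Every reward is a coin flip, so $\lambda=1$ and $\mu^\pi=\rho^\pi$. Define
$$e_k=\frac{\mathbf 1\{t=|\alpha_k|,\ u\in U_k\}\,\xi_{\alpha_k}}{H_k},\qquad p_0=\frac12-\frac\varepsilon2\sum_k\theta_ke_k\in\Big[\frac14,\frac34\Big].$$
By (P2), the functions $e_k$ are orthonormal, and (L0) holds.

**Ladder.** Let $P_k(\pi)$ be the probability, given $u\in U_k$, that the action sequence begins with $\alpha_k$. Then $\phi_k(\pi)=H_kP_k(\pi)\ge0$. Always playing $0$ makes every $P_k$ zero and is optimal. Therefore
$$\operatorname{reg}(\pi)=\frac\varepsilon2\sum_kd_kP_k(\pi),$$
which gives (L2) with $\Lambda=2/\varepsilon$.

Let $\pi_k$ play $\alpha_k$ followed by zeros when $u\in U_k$, and only zeros otherwise. Every $\alpha_j$ ends in a nonzero letter, so (P2) implies $P_j(\pi_k)=0$ for $j<k$. Thus $\operatorname{reg}(\pi_k)\le\frac\varepsilon2\sum_{j\ge k}d_j\le\varepsilon d_k$. Since $P_k(\pi_k)=1$, condition (L1) holds.

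Apply Proposition 4.2 with $\kappa=1$. We have $\theta_m\ge\min\{\theta_0,1/(2\sqrt N)\}$ and $4^m\le4N$. Hence $s_m\ge\eta_{4N}\ge\eta_N/\sqrt2$. By (P1), $d_m=\theta_mH_m$ is at least a constant multiple of $\eta_N/\sqrt N$, and so is $R_N$. ∎
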